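# Post-Norm Gradient Contraction Limits Itself: Sharp Lower Bounds for SGD and a Separation from Normalized Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rank-collapsed Post-Norm Transformer, a gradient step enlarges the residual norm, and a larger residual norm shrinks the gradient through RMSNorm. Wang et al. (2026) combine these facts to explain gradients that decay geometrically with depth. We determine how much decay this mechanism produces in a wide collapsed attention stack trained on fresh labels. First, we reduce the simultaneous training of all $L$ layers to an exact recursion. Second, we prove that $T$ steps of SGD leave a gradient gain of at least $L^{-(3/4+o(1))\log_2L}\,T^{-1/2-o(1)}$, for every schedule whose relative steps are at most one. Constant steps attain both constants, and small steps give the sharp law $L^{-2+o(1)}$. Hence SGD needs $\gamma^{-(2+o(1))L}$ steps to reach gain $\gamma^L$, whereas layerwise normalized updates need $\Theta(L)$ steps on the same network and data. A quasi-polynomial bound also holds across the lower half of a zero-initialized network with SwiGLU blocks.

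## 1 Introduction

A Post-Norm Transformer normalizes after every residual addition, so every backward path crosses every later normalization layer. The resulting product of Jacobians is a standard explanation for its poor trainability at large depth (Xiong et al., 2020; Chen & Wei, 2026; Trochelmann et al., 2026).

Wang et al. (2026) connect this product to **rank collapse**, in which all tokens share one representation. Their Proposition D.2 shows that, at exact collapse, a gradient step on one output matrix increases the residual norm of that sublayer. Their Theorem 3.6 bounds the backward gain of a sublayer by a factor inversely proportional to this norm. If all these factors fall below some $\gamma<1$, early layers receive an exponentially small gradient and have little signal with which to repair the collapse.

Both statements are correct, but they leave open whether training drives all the factors below $\gamma$. There is a feedback to account for. The norm of a layer grows only through gradients that have already crossed the layers above it, and those layers are becoming contractive too.

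We show that this feedback changes the conclusion. Under SGD, the upper layers cut off the growth of the lower layers long before the decay becomes geometric. Our contributions are the following.

1. **Exact Norm Dynamics.** We derive a closed recursion for the residual norms of a collapsed causal attention stack at infinite width. It includes all interactions between simultaneous layer updates.

2. **Sharp Gradient Lower Bound.** The attenuation created by SGD is at most quasi-polynomial in depth and polynomial in time. We find both leading constants, and the exact depth exponent for small steps.

3. **Optimizer Separation.** Geometric decay takes exponentially many steps under SGD and linearly many under normalized updates. Thus the two results of Wang et al. cannot be strengthened to a general theorem that gradient steps produce geometric decay in subexponential time.

Section 2 fixes the setting. Section 3 states these results and an extension to SwiGLU. Related work and all proofs are in the appendix.

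## 2 Preliminaries

Let $n$ be the sequence length, $d$ the width, $v$ the vocabulary size, $L$ the number of sublayers, and $T$ the number of steps. We write $\|\cdot\|$ for the Euclidean or spectral norm. The prefix-averaging matrix $\mathbf C_n$ has entries $1/i$ at positions $(i,j)$ with $j\le i$, and zeros elsewhere. The letter $C$ and the $O(\cdot)$ notation denote constants that may depend on $n$, $s$ and any parameter declared fixed, but never on $L$ or $T$.

**Post-Norm Stack.** For $l=1,\dots,L$,
$$
\mathbf Y^l=\mathbf X^{l-1}+\mathbf P^l\mathbf X^{l-1}\mathbf W^l,\qquad \mathbf X^l=\mathrm{RMS}(\mathbf Y^l)\in\mathbb R^{n\times d}.
$$
Here RMS rescales each row to length $\sqrt d$, and $\mathbf P^l$ is causal softmax attention with arbitrary query and key matrices. This is the folded single-head block of Wang et al. with the feed-forward branch switched off. Section 3.4 restores that branch. The logits are $\mathbf X^L\mathbf U/\sqrt d$, and $\mathcal L_t$ is the mean cross-entropy on the $n$ labels of step $t$.

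**Assumption 2.1.** We let $d\to\infty$ with $n,L,T$ and the step sizes held constant, and with $d\le v\le d^{10}$.

1. **Exact collapse.** At every step $\mathbf X^0=\sqrt d\,\mathbf 1_n\mathbf x_0^\top$, for one deterministic unit vector $\mathbf x_0$.
2. **Initialization.** The entries of $\mathbf W^l(0)$ are $\mathcal N(0,s/d)$ with $s\ge0$. The entries of the frozen head $\mathbf U\in\mathbb R^{d\times v}$ are $\mathcal N(0,1/d)$. All entries are independent.
3. **Fresh labels.** The labels are independent of the initial weights. With probability tending to one, no label occurs twice in steps $1,\dots,T+1$.

The initialization of Wang et al. has $s=1/9$, and $s=0$ gives zero-initialized branches. Independent uniform labels satisfy part 3. For these labels the loss stays at the population frequency loss $\ln v$, up to $o(1)$ (Appendix C.3).

**Optimizers.** Write $\nabla^l_t=\partial\mathcal L_t/\partial\mathbf W^l$. At step $t$ all layers are updated at once, by one of the rules
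$$
\begin{aligned}
\text{SGD:}\quad&\Delta\mathbf W^l=-\eta_t\nabla_t^l,& h_t&:=\frac{\eta_t^2}{n(1+s)^2},\\
\text{normalized:}\quad&\Delta\mathbf W^l=-\eta_t\nabla_t^l/\|\nabla_t^l\|_F,& h_t&:=\frac{\eta_t^2}{1+s}.
\end{aligned}
$$
At initialization, either update changes the output of its own layer by a relative amount $\sqrt{h_t}$. We put $\tau=\sum_{t\le T}h_t$.

**Definition 2.2.** The **gradient gain** after $T$ steps is the limit in probability
$$
\Gamma(T)=\lim_{d\to\infty}\frac{\|\partial\mathcal L_{T+1}/\partial\mathbf X^0\|_F}{\|\partial\mathcal L_{T+1}/\partial\mathbf X^L\|_F}.
$$

Let $\mathbf y^l$ be the common row of $\mathbf Y^l$. Theorem 3.6 of Wang et al. bounds the ratio above by $\prod_l c_l$, where
$$
c_l=\frac{\|\partial\mathcal L/\partial\mathbf X^{l-1}\|_F}{\|\partial\mathcal L/\partial\mathbf Y^l\|_F}\cdot\frac{\sqrt d}{\|\mathbf y^l\|}.
$$
Every lower bound on $\Gamma$ is therefore a lower bound on the product of their contraction factors.

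## 3 Theoretical Results

Section 3.1 reduces training to a recursion, and Section 3.2 solves it asymptotically for SGD. Section 3.3 compares the two optimizers. Section 3.4 treats full blocks.

### 3.1 Exact Norm Dynamics

The state variable is the accumulated growth of the residual norms relative to initialization,
$$
A_l(t)=\lim_{d\to\infty}\prod_{k=1}^l\frac{\|\mathbf y^k(t)\|^2}{(1+s)d},\qquad A_0(t)=1 .
$$
For sequences indexed by $l\ge0$, products and square roots are taken entrywise. Define
$$
(\Sigma\phi)_l=\sum_{k<l}\phi_k,\qquad
Q(\phi,\psi)=\Sigma\phi\cdot\Sigma\psi+\kappa\,\Sigma(\Sigma\phi\cdot\Sigma\psi),\qquad
\kappa=1-\frac1{(1+s)^2},
$$
and write $Q(\phi)=Q(\phi,\phi)$.

**Theorem 3.1.** *Under Assumption 2.1 these limits exist in probability, $A_l(0)=1$, and*
$$
A(t)=A(t-1)+\frac{h_t}{A_L(t-1)}\,Q\big(A(t-1)\big)\qquad\text{for SGD},\tag{1}
$$
$$
A(t)=A(t-1)+h_t\,Q\Big(\sqrt{A(t-1)}\Big)\qquad\text{for normalized updates}.\tag{2}
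$$
*In both cases $\Gamma(T)^2=\omega/A_L(T)$, where $\omega\in[1/n,1]$ does not depend on $T$.*

**Remark.** The denominator in (1) is the feedback from the upper layers, and normalization removes it. For $L=1$, (1) is the known growth law of a scale-invariant weight (Arora et al., 2019). The proof also shows that training multiplies the norm of every fixed linear combination of the rows of $\partial\mathcal L/\partial\mathbf X^0$ by the same factor $A_L(T)^{-1/2}$. This includes the differences between rows, which are the components that could restore token diversity.

### 3.2 Sharp Gradient Lower Bound

The initialization enters the leading terms through one exponent:
$$
q=3\ \text{ if } s>0,\qquad q=2\ \text{ if } s=0 .
$$

**Theorem 3.2.** *Consider SGD with $L\ge16$, and put*
$$
\Phi=\frac{q}{4\ln2}\ln^2L+\frac12\ln(1+\tau),\qquad R=\ln\ln(L+\tau).
$$

1. ***Lower Bound.*** *For every $T$ and every schedule with all $h_t\le1$,*
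$$\ln\Gamma(T)\ge-\Phi-CR(R+\ln L).$$
2. ***Attainment.*** *Fix $h\in(0,1]$. If all $h_t=h$ and $2\log_2L\le T\le e^{L^2}$, then*
$$\ln\Gamma(T)\le-\Phi+CR(R+\ln L).$$

**Remark.** The error term is $o(\Phi)$ as $L\to\infty$, uniformly in $\tau$. To see where $\ln^2L$ comes from, take $s=0$ and $h=1$. The first step gives $A_l=1+l^2$. The next increments have depth profiles of order $l^6,l^{14},\dots$, so each step halves the number of layers that receive a substantial gradient. Step $t$ multiplies $A_L$ by roughly $(L/2^t)^2$, and this burst ends after about $\log_2L$ steps.

Small steps avoid the burst and give a power law.

**Theorem 3.3.** *Fix $\tau>0$. For SGD, the gain has a limit $\Gamma_\tau$ as $\max_th_t\to0$ with $\sum_th_t=\tau$. For all large $L$,*
$$
C^{-1}(\ln L)^{-1/2}\ \le\ L^{(q+1)/2}\,\Gamma_\tau\ \le\ C(\ln L)^{(q+2)/2}.
$$

**Remark.** Up to logarithms, the gain is $L^{-2}$ for Gaussian initialization and $L^{-3/2}$ for zero initialization. A single layer trained alone with the same $\tau$ contracts the gradient by $(1+2\tau)^{-1/4}$. Multiplying such factors would predict $(1+2\tau)^{-L/4}$, which is exponentially too small.

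### 3.3 Time to Geometric Decay

Let $T_\gamma=\min\{T:\Gamma(T)\le\gamma^L\}$.

**Theorem 3.4.** *Fix $\gamma\in(0,1)$ and $h\in(0,1]$, take all $h_t=h$, and let $L$ be large.*

1. ***SGD.*** *$\ln T_\gamma=2L\ln(1/\gamma)+O(\ln^2L)$. The lower bound holds for every schedule with $h_t\le1$.*
2. ***Normalized Updates.*** *$L/C\le T_\gamma\le\lceil L/(h\gamma^2)\rceil$.*

**Comparison with the Observed Collapse.** Wang et al. prove norm growth for a plain gradient step, while their experiments use AdamW. Theorem 3.4 shows that rescaling the gradient can change the time to geometric decay from exponential to linear. At collapse each $\nabla_t^l$ has rank one, so our normalized rule equals the orthogonalized update of Muon without momentum (Jordan et al., 2024). Adam is also insensitive to the scale of the gradient above its stabilizer, but we do not analyze it.

### 3.4 Blocks with SwiGLU

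Now let $L$ be a multiple of four, and let the sublayers alternate between attention and the feed-forward branch $(\mathrm{SiLU}(\mathbf X\mathbf W_1)\odot\mathbf X\mathbf W_3)\mathbf W_2$, starting with attention. The matrices $\mathbf W_1,\mathbf W_3\in\mathbb R^{d\times3d}$ are frozen, with independent $\mathcal N(0,1/(3d))$ entries. The output matrices $\mathbf W$ and $\mathbf W_2$ start at zero and are trained by SGD, with $h_t=\eta_t^2/n$. The rest of Assumption 2.1 is unchanged.

**Theorem 3.5.** *There is an absolute constant $C$ such that, for every schedule,*
$$
\lim_{d\to\infty}\frac{\|\partial\mathcal L_{T+1}/\partial\mathbf X^0\|_F}{\|\partial\mathcal L_{T+1}/\partial\mathbf X^{L/2}\|_F}\ \ge\ \exp\big(-C\ln^2(2+L\sqrt\tau)\big).
$$

**Remark.** In this limit every $c_l$ is at most one. If $\tau$ is polynomial in $L$, then for fixed $\gamma<1$ only $O(\ln^2L)$ of the lowest $L/2$ sublayers can have $c_l\le\gamma$.

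## 4 Limitations

We assume exact collapse, a frozen head and fresh labels, and we take width to infinity before depth and time. These restrictions are harmless for showing that norm growth need not give geometric decay, but they limit predictions for real runs. In particular, text repeats frequent tokens, and we claim no bound for correlated gradients. Momentum, weight decay and learned RMSNorm gains are not covered. Theorem 3.5 concerns only the lower half of the network and is not claimed to be sharp. We report no experiments.

## 5 Conclusion

Residual-norm growth does contract the backward signal of a collapsed Post-Norm stack, but under SGD the contraction also slows the growth. In the setting solved here, the attenuation is polynomial in depth for small steps and quasi-polynomial for constant steps. Layerwise normalization removes this feedback and produces geometric decay in linear time.

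# Appendix

Appendix C derives the recursion. Appendix D proves Theorems 3.2 to 3.4 using only that recursion. Appendix E treats SwiGLU.

## A Related Works

**Gradient Vanishing in Post-Norm.** The closest work is Wang et al. (2026), from which we take the exact-collapse setting, the contraction factors and the norm-growth mechanism. Chen & Wei (2026) obtain exponential decay along the skip path from a given per-layer scale. Trochelmann et al. (2026) bound the normalization Jacobian through the hidden-state variance and regularize its growth. These are upper bounds at given weights. We know of no earlier lower bound along a training trajectory of a collapsed stack.

**Norm Growth under Scale Invariance.** Salimans & Kingma (2016) observed that orthogonal updates enlarge a scale-invariant weight. Arora et al. (2019) showed that this reduces its effective learning rate, so the idea that norm growth slows itself is known. Mehmeti-Göpel & Wand (2024) model this effect in deep networks, assuming a constant base gradient in each layer, which decouples the layers. Our depth laws come from the coupling between layers.

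**Wide Linear Networks.** A collapsed attention stack is a linear residual network with normalized output. General infinite-width descriptions of training for linear networks are given by Chizat et al. (2022), Yang et al. (2023) and Bordelon & Pehlevan (2025). Fresh labels let us close the dynamics on $L$ scalars and obtain joint depth and time asymptotics with unscaled branches.

**Tools.** The head scaling is that of Yang & Hu (2021). Lemma C.2 is a standard free-probability moment identity, of the kind used by Pennington et al. (2017). The expansions in Appendix D are analogues of the sums of Wild (1951) for quadratic evolution equations.

## B Notation Table

| Symbol | Meaning |
|---|---|
| $h_t,\ \tau$ | Squared relative step size, and its sum |
| $A_l(t)$ | Accumulated squared norm growth through sublayer $l$ |
| $\Gamma$ | Gradient gain |
| $\Sigma,\ Q$ | Partial-sum operator and bilinear map of Section 3.1 |
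| $\tau_l$ | Step budget that reaches level $l$ |
| $\mathcal C_D,\ \mathcal P_D$ | Depth profiles of degree at least $D$ and at most $D$ |
| $\overline{\mathrm{tr}}$ | Trace divided by $d$ |

## C Exact Norm Dynamics: Details and Proofs

In this section $o(1)$ means convergence to zero in probability in $\|\cdot\|$, and "bounded" means bounded in probability, as $d\to\infty$.

### C.1 Reduction to a Matrix Product

Put $\mathbf M_l=(\mathbf I+\mathbf W^l)^\top/\sqrt{1+s}$ and $\mathbf M_{l:k}=\mathbf M_l\cdots\mathbf M_k$, with empty products equal to $\mathbf I$. Let $\mathbf z_l=\mathbf M_{l:1}\mathbf x_0$ and $\mathbf x_l=\mathbf z_l/\|\mathbf z_l\|$. Since $\mathbf P^l\mathbf 1_n=\mathbf 1_n$,
$$
\mathbf X^l=\sqrt d\,\mathbf 1_n\mathbf x_l^\top,\qquad \frac{\|\mathbf y^l\|^2}{(1+s)d}=\frac{\|\mathbf z_l\|^2}{\|\mathbf z_{l-1}\|^2}.
$$
Thus $A_l$ is the limit of $\|\mathbf z_l\|^2$.

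Condition on distinct labels $a_{t,i}$, and put $\boldsymbol\xi_t=n^{-1/2}\sum_i\mathbf U_{:,a_{t,i}}$. These vectors are independent $\mathcal N(0,\mathbf I/d)$. With $\hat{\mathbf p}=\mathrm{softmax}(\mathbf U^\top\mathbf x_L)$, the chain rule gives the SGD update
$$
\Delta\mathbf M_l=\frac{\sqrt{h_t}}{\|\mathbf z_L\|}\,\mathbf M_{L:l+1}^\top(\mathbf I-\mathbf x_L\mathbf x_L^\top)(\boldsymbol\xi_t-\sqrt n\,\mathbf U\hat{\mathbf p})\,\mathbf z_{l-1}^\top.\tag{3}
$$
The normalized update is the same matrix rescaled to norm $\sqrt{h_t}$.

By the standard Gaussian norm bounds, with probability tending to one all columns of $\mathbf U$ have norm at most $2$, and $\|\mathbf U\|\le3\sqrt{v/d}$. For every unit $\mathbf x_L$ we then have $\|\hat{\mathbf p}\|^2\le\max_a\hat p_a\le e^4/v$, so
$$
\|\mathbf U\hat{\mathbf p}\|\le3e^2/\sqrt d.\tag{4}
$$

Both updates and the backward pass are Lipschitz in their matrix and vector arguments, with constants independent of $d$, wherever those arguments are bounded and the denominators are bounded below. We analyze the process with $\mathbf U\hat{\mathbf p}$ deleted, and Appendix C.3 shows that its denominators have positive limits. By (4) and induction on $t$, the true process stays within $o(1)$ of it.

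### C.2 Two Gaussian Lemmas

**Lemma C.1.** *If $\mathbf F$ is bounded and independent of $\boldsymbol\xi\sim\mathcal N(0,\mathbf I/d)$, then $\|\mathbf F\boldsymbol\xi\|^2=\overline{\mathrm{tr}}(\mathbf F^\top\mathbf F)+o(1)$. If $\mathbf F$ also has bounded rank, then $\mathbf F\boldsymbol\xi=o(1)$.*

*Proof.* Given $\mathbf F$, the mean is $\overline{\mathrm{tr}}(\mathbf F^\top\mathbf F)\le\mathrm{rank}(\mathbf F)\|\mathbf F\|^2/d$, and the variance is at most $2\|\mathbf F\|^4/d$. ∎

**Lemma C.2.** *Let $\mathbf H$ be bounded, symmetric and independent of $\mathbf M=\mathbf M_l(0)$. Then*
$$
\overline{\mathrm{tr}}(\mathbf M\mathbf H\mathbf M^\top)=\overline{\mathrm{tr}}\,\mathbf H+o(1),\qquad
\overline{\mathrm{tr}}\big((\mathbf M\mathbf H\mathbf M^\top)^2\big)=\overline{\mathrm{tr}}(\mathbf H^2)+\kappa(\overline{\mathrm{tr}}\,\mathbf H)^2+o(1).
$$

*Proof.* Condition on $\mathbf H$, put $m_j=\overline{\mathrm{tr}}(\mathbf H^j)$, and expand
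$$
(1+s)\mathbf M\mathbf H\mathbf M^\top=\mathbf H+(\mathbf W^\top\mathbf H+\mathbf H\mathbf W)+\mathbf W^\top\mathbf H\mathbf W .
$$
The expected normalized trace is $(1+s)m_1$.

For the square, Wick's formula gives the following expected normalized traces, up to $O(1/d)$. The squares of the three summands contribute $m_2$, $2sm_2$ and $s^2(m_2+m_1^2)$. The cross terms between the first and third contribute $2sm_1^2$. The other cross terms are odd in $\mathbf W$ and vanish. The total is $(1+s)^2(m_2+\kappa m_1^2)$.

Both variances are $O(d^{-2})$ by the Gaussian Poincaré inequality. ∎

### C.3 Proof of Theorem 3.1

**One step.** Assume inductively that each $\mathbf M_l(t-1)-\mathbf M_l(0)$ is bounded and has rank at most $t-1$, and that $\|\mathbf z_l(t-1)\|^2\to A_l:=A_l(t-1)\ge1$. For $t=1$ this holds because $\mathbf M_l(0)$ is independent of $\mathbf z_{l-1}(0)$.

The state at time $t-1$ is independent of $\boldsymbol\xi_t$. Consider a fixed product of the current matrices, their transposes and projections $\mathbf I-\mathbf x_l\mathbf x_l^\top$, applied to $\boldsymbol\xi_t$. Lemma C.1 gives two facts.

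- (a) Replacing the matrices by their initial values and deleting the projections changes the resulting vector by $o(1)$, since the two products differ by a matrix of bounded rank.
- (b) Its inner product with each $\mathbf z_k(t-1)$ is $o(1)$.

From here on $\mathbf M_l$ denotes the initial value. By (a), the SGD update is
$$
\Delta\mathbf M_k=\sqrt{h_t/A_L}\;\mathbf M_{L:k+1}^\top\boldsymbol\xi_t\,\mathbf z_{k-1}(t-1)^\top+o(1).
$$
Expand the product defining $\mathbf z_l(t)$ in these increments. A term with two or more increments contains an inner product of type (b), so it is $o(1)$. Applying (a) to the remaining terms gives
$$
\mathbf z_l(t)=\mathbf z_l(t-1)+\sqrt{h_t}\;\mathbf H_l\mathbf M_{L:l+1}^\top\boldsymbol\xi_t+o(1),\qquad
\mathbf H_l=\sum_{k=1}^l\phi_{k-1}\mathbf M_{l:k+1}\mathbf M_{l:k+1}^\top,
$$
with $\phi_k=A_k/\sqrt{A_L}$. The two lemmas give $\|\mathbf M_{L:k+1}^\top\boldsymbol\xi_t\|\to1$, so the same formula holds for normalized updates with $\phi_k=\sqrt{A_k}$.

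By (b), Lemma C.1 and the first identity of Lemma C.2,
$$
\|\mathbf z_l(t)\|^2=A_l+h_t\,\overline{\mathrm{tr}}(\mathbf H_l^2)+o(1).
$$
Now $\mathbf H_l=\mathbf M_l\mathbf H_{l-1}\mathbf M_l^\top+\phi_{l-1}\mathbf I$ and $\mathbf H_0=0$. By Lemma C.2, $\overline{\mathrm{tr}}\,\mathbf H_l\to(\Sigma\phi)_l$, and the limit of $\overline{\mathrm{tr}}(\mathbf H_l^2)-(\overline{\mathrm{tr}}\,\mathbf H_l)^2$ increases by $\kappa(\Sigma\phi)_{l-1}^2$ from level $l-1$ to level $l$. Hence $\overline{\mathrm{tr}}(\mathbf H_l^2)\to Q(\phi)_l$. This proves (1) and (2) and closes the induction.

**The gain.** At collapse all scores are equal, so $\mathbf P^l=\mathbf C_n$. Any variation of $\mathbf P^l$ has zero row sums and therefore annihilates $\mathbf X^{l-1}$. The gradients $\mathbf G^l=\partial\mathcal L_{T+1}/\partial\mathbf X^l$ thus satisfy
$$
\mathbf G^{l-1}=\frac{\|\mathbf z_{l-1}\|}{\|\mathbf z_l\|}\,\mathcal B_l\big(\mathbf G^l(\mathbf I-\mathbf x_l\mathbf x_l^\top)\big),\qquad
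\mathcal B_l(\mathbf G)=\frac{\mathbf G+\mathbf C_n^\top\mathbf G(\mathbf W^l)^\top}{\sqrt{1+s}} .
$$
Up to the term (4), the rows of $-n\sqrt d\,\mathbf G^L$ are $n$ unused columns of $\mathbf U$. As in (a), we may delete the projections and use the initial weights in each $\mathcal B_l$.

The matrix $\mathbf W^l(0)$ is then independent of the argument of $\mathcal B_l$. So $\mathcal B_l$ maps a limiting row Gram matrix $\mathbf K$ to $(\mathbf K+s\mathbf C_n^\top\mathbf K\mathbf C_n)/(1+s)$. We start from $\mathbf K=\mathbf I_n$, and the scalar factors telescope to $1/\|\mathbf z_L\|$. Therefore
$$
\Gamma(T)^2=\frac{\omega}{A_L(T)},\qquad \omega=\frac1n\,\mathbb E\|\mathbf C_n^J\|_F^2,\qquad J\sim\mathrm{Binomial}\Big(L,\frac s{1+s}\Big).
$$
The rows of $\mathbf C_n^J$ are probability vectors, so $1/n\le\omega\le1$. ∎

**The loss.** The logits are bounded by $2$, and their mean square over the vocabulary is at most $\|\mathbf U\|^2/v\le9/d$. The mean logit of the current labels is $o(1)$ by (b). Hence $\mathcal L_t=\ln v+o(1)$.

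## D Gradient Bounds: Details and Proofs

By Theorem 3.1, $\ln\Gamma=-\frac12\ln A_L+O(1)$. It remains to study the recursions, which also define $A_l$ for $l>L$.

### D.1 Two Cones of Depth Profiles

For an integer $D\ge0$, define two convex cones of nonnegative sequences:

- $\mathcal C_D$ consists of those with $\phi_k\le(k/l)^D\phi_l$ for all $0\le k<l$, where $0^0=1$.
- $\mathcal P_D$ consists of the nonnegative combinations of $l\mapsto\binom lj$ with $0\le j\le D$.

Note that $\mathcal C_{D+1}\subset\mathcal C_D$ and $\mathcal P_D\subset\mathcal P_{D+1}$.

**Lemma D.1.** *In both families, multiplication adds indices and $\Sigma$ raises the index by one. Moreover,*
$$
(\Sigma\phi)_l\le\frac l{D+1}\phi_l\quad(\phi\in\mathcal C_D),\qquad
\phi_{L-i}\ge\Big(1-\frac{iD}L\Big)\phi_L\quad(\phi\in\mathcal P_D,\ 0\le i\le L).
$$

*Proof.* The product rule for $\mathcal C_D$ is immediate. Let $\pi_k=(k+1)^{D+1}-k^{D+1}$. This polynomial has degree $D$ and nonnegative coefficients, so $\pi_k\ge(k/l)^D\pi_l$ for $k<l$. For $\phi\in\mathcal C_D$ it follows that $\phi_k\le\phi_l\pi_k/\pi_l$, and summing over $k<l$ gives
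$$
(\Sigma\phi)_l\le\phi_l\,l^{D+1}/\pi_l .
$$
Since $\pi_l\ge(D+1)l^D$, the first inequality follows. The same display gives $(\Sigma\phi)_{l+1}\ge(1+1/l)^{D+1}(\Sigma\phi)_l$ for $l\ge1$. As $(\Sigma\phi)_0=0$, we get $\Sigma\phi\in\mathcal C_{D+1}$.

For $\mathcal P_D$, the product $\binom li\binom lj$ counts pairs of subsets, and sorting the pairs by their union proves the product rule. Also $\sum_{k<l}\binom kj=\binom l{j+1}$. For $j\le L$, the ratio $\binom{L-i}j/\binom Lj$ is the probability that a random $j$-subset misses $i$ given points, which is at least $1-ij/L$. Terms with $j>L$ vanish at $L$. ∎

**Lemma D.2.** *Let $\phi\ge0$ and $4\le w\le L$. If $\phi_{L-i}\ge(1-i/w)\phi_L$ for $0\le i\le L$, then $Q(\phi)_L\ge w^q\phi_L^2/C$.*

*Proof.* Put $j=\lfloor w/4\rfloor\ge w/8$. We have $\phi_k\ge\phi_L/2$ for $L-2j\le k\le L$, so $(\Sigma\phi)_k\ge j\phi_L/2$ for $L-j\le k\le L$. Hence $Q(\phi)_L\ge(1+\kappa j)j^2\phi_L^2/4$. ∎

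### D.2 The Step Budget of a Layer

For SGD, put
$$
\delta_t=\frac{h_t}{A_L(t-1)},\qquad \tau_l=\sum_{t\le T}\delta_tA_l(t-1),
$$
so that $\tau_L=\tau$. By Lemma D.1, $A(t)\in\mathcal C_0$. Thus $A_l(t)$ is nondecreasing in both $l$ and $t$, and $A_{l-1}^2\le Q(A)_l\le2l^qA_{l-1}^2$ for $l\ge1$. Summing (1) over time gives
$$
A_l(T)\le(1+2l^3\tau_{l-1})\,A_{l-1}(T).\tag{5}
$$

The next lemma bounds the growth at a level in terms of its budget.

**Lemma D.3.** *For $1\le l\le L$ and $\beta=\ln(3+\tau_l)$,*
$$
\ln A_l(T)\le\frac q{2\ln2}\ln^2L+C\beta(\beta+\ln L).
$$

*Proof.* We split $A$ into generations. Set $A^{(0)}\equiv1$ and $A^{(j+1)}(0)=0$, and let
$$
A^{(j+1)}(t)-A^{(j+1)}(t-1)=\delta_t\,Q\Big(A^{(j)},\ A^{(j)}+2\sum_{i>j}A^{(i)}\Big),
$$
with the arguments of $Q$ taken at time $t-1$. Only generations $j\le t$ are nonzero at time $t$, and each is nondecreasing in $t$. Since $Q$ is symmetric and bilinear, $\sum_jA^{(j)}=A$.

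By Lemma D.1, $Q$ maps $\mathcal C_D\times\mathcal C_D$ into $\mathcal C_{2D+2}$. Induction on $t$ gives $A^{(j)}(t)\in\mathcal C_{2^j-1}$.

Put $w_j=L2^{-j}$. For $\phi,\psi\in\mathcal C_{2^j-1}$, Lemma D.1 gives $Q(\phi,\psi)_l\le(w_j^2+\kappa w_j^3)\phi_l\psi_l$. The second argument of $Q$ above is at most $2A$. Summing over $t$,
$$
A_l^{(j+1)}(T)\le2\tau_l\,(w_j^2+\kappa w_j^3)\,A_l^{(j)}(T).
$$

For the indices $j\le\log_2L$ the multiplier is at most $4e^\beta w_j^q$, and
$$
\sum_{0\le j\le\log_2L}\ln w_j=\frac{\ln^2L}{2\ln2}+O(\ln L).\tag{6}
$$
For larger $j$ it is at most $4e^\beta w_j^2\le4e^\beta$, and it is below $1/2$ after $O(\beta)$ further indices. So each of the first $O(\ln L+\beta)$ generations satisfies the claimed bound, and the remaining ones decrease geometrically. Summing the generations proves the lemma. ∎

The following lemma quantifies the feedback. Each layer passes down only about the square root of its budget.

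**Lemma D.4.** *Suppose all $h_t\le1$, and let $\Lambda=\max\{1,\log_2A_L(T)\}$. Then $\tau_{L-u}\le\Lambda\,\tau^{2^{-u}}$ for $0\le u\le L$.*

*Proof.* Fix $1\le l\le L$ and put $\epsilon_t=\delta_tA_{l-1}(t-1)^2/A_l(t-1)$. Monotonicity gives $\epsilon_t\le h_t\le1$. By (1),
$$
A_l(t)\ge(1+\epsilon_t)A_l(t-1)\ge2^{\epsilon_t}A_l(t-1),
$$
so $\sum_t\epsilon_t\le\Lambda$. By Cauchy–Schwarz,
$$
\tau_{l-1}=\sum_t\sqrt{\epsilon_t}\,\sqrt{\delta_tA_l(t-1)}\le\sqrt{\Lambda\tau_l}.
$$
Induction on $u$ completes the proof. ∎

### D.3 Proof of Theorem 3.2

Lemma D.3 at $l=L$ gives $\Lambda\le C\ln^2(L+\tau)$, so $\ln\Lambda=O(R)$. Put
$$
u=\min\{L,\lceil\log_2\log_2(2+\tau)\rceil\}=O(R).
$$
If $u<L$, Lemma D.4 gives $\tau_{L-u}\le2\Lambda$.

**Lower bound.** If $u<L$, apply Lemma D.3 at level $L-u$, where $\beta=O(R)$. If $u=L$, use $A_0=1$. In either case
$$
\ln A_{L-u}(T)\le\frac q{2\ln2}\ln^2L+CR(R+\ln L).
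$$
By (5) and Lemma D.4,
$$
\frac{A_L(T)}{A_{L-u}(T)}\le\prod_{i=1}^u\big(1+2L^3\Lambda\tau^{2^{-i}}\big)\le(3L^3\Lambda)^u(1+\tau).
$$
Hence $\ln A_L(T)\le2\Phi+CR(R+\ln L)$.

**Attainment.** Since $T\le e^{L^2}$, bounded values of $L$ are absorbed into $C$. So assume $L$ is large. Then $1\le u=O(\ln L)$.

By Lemma D.1, $Q$ maps $\mathcal P_D$ into $\mathcal P_{2D+3}$, so $A(t)\in\mathcal P_{3(2^t-1)}$. Let $t_0=\lfloor\log_2(L/(12u))\rfloor\le T/2$. For $t\le t_0$, the number $w=L/(3\cdot2^t)$ lies in $[4u,L]$, and
$$
A_{L-i}(t)\ge(1-i/w)A_L(t).\tag{7}
$$
Lemma D.2 and (1) give $A_L(t+1)\ge C^{-1}(L2^{-t})^qA_L(t)$. Multiply over $t<t_0$. The terms of (6) with $j\ge t_0$ sum to $O(\ln^2(24u))=O(\ln L)$, so
$$
\ln A_L(t_0)\ge\frac q{2\ln2}\ln^2L-C\ln L .
$$

By (7), $A_{L-u}(t_0)\ge\frac34A_L(t_0)$. Keeping only the steps after $t_0$ in the definition of $\tau_{L-u}$,
$$
2\Lambda\ge\tau_{L-u}\ge h(T-t_0)\frac{A_{L-u}(t_0)}{A_L(T)}\ge\frac{3\tau}8\cdot\frac{A_L(t_0)}{A_L(T)} .
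$$
Since $\tau\ge h$, this gives $\ln A_L(T)\ge2\Phi-C(R+\ln L)$. ∎

### D.4 Proof of Theorem 3.3

**Time change.** Recursion (1) is the Euler scheme for $dA/d\tau'=Q(A)/A_L$ on $0\le\tau'\le\tau$. The vector field on levels $0,\dots,L$ is smooth, and it grows at most linearly on nondecreasing sequences. So the solution exists on the whole interval and the scheme converges to it.

Put $d\sigma=d\tau'/A_L$, with $\sigma=0$ initially. Then $dA/d\sigma=Q(A)$. This system is triangular, so each $A_l$ is a polynomial in $\sigma$:
$$
A=\sum_{k\ge0}\sigma^k\phi^{(k)},\qquad\phi^{(0)}\equiv1,\qquad(k+1)\phi^{(k+1)}=\sum_{i+j=k}Q(\phi^{(i)},\phi^{(j)}).
$$
Lemma D.1 gives $\phi^{(k)}\in\mathcal C_{2k}\cap\mathcal P_{3k}$.

Let $\theta=d\ln A_L/d\ln\sigma$. It is the mean of $k$ under the weights $\sigma^k\phi_L^{(k)}/A_L$. It is nondecreasing, because $\ln A_L$ is convex in $\ln\sigma$. We have
$$
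\frac{dA_L}{d\tau'}=\frac{Q(A)_L}{A_L}=\frac\theta\sigma.\tag{8}
$$

**Upper bound on $A_L$.** Membership in $\mathcal C_{2k}$ and convexity give
$$
A_{L+1}(\sigma)\ge A_L\big((1+1/L)^2\sigma\big)\ge e^{\theta/L}A_L(\sigma).
$$
Integrating $Q(A)_{L+1}\le2(L+1)^3A_L^2$, as in (5), gives $A_{L+1}\le(1+2(L+1)^3\tau)A_L$. Hence $\theta\le CL\ln L$.

For $\sigma\le1/(4L^q)$, the inequality $dA_L/d\sigma\le2L^qA_L^2$ gives $A_L\le2$. For larger $\sigma$, (8) gives $dA_L/d\tau'\le CL^{q+1}\ln L$. Therefore $A_L\le CL^{q+1}\ln L$ throughout. In particular $\ln A_L\le C\ln L$.

**Lower bound on $A_L$.** Put $w=L/(1+3\theta)$, which is nonincreasing. Averaging the second inequality of Lemma D.1 over $k$ gives $A_{L-i}\ge(1-i/w)A_L$. By Lemma D.2,
$$
Q(A)_L\ge w^qA_L^2/C\qquad\text{whenever }w\ge4.\tag{9}
$$

Let $\sigma_*$ be the final value of $\sigma$. Convexity gives $\theta(\sigma_*/e)\le\ln A_L(\sigma_*)\le C\ln L$. At $\sigma_*/e$ we thus have $w\ge L/(C\ln L)$, and (8) and (9) yield
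$$
\sigma_*\le CL^{-q}(\ln L)^{q+1}.
$$

Let $\bar w$ be the value of $w$ at $\tau'=\tau/2$. If $\bar w\ge4$, then (9) gives $d\ln A_L/d\tau'\ge\bar w^q/C$ on $[0,\tau/2]$. So in all cases $\bar w\le C\ln L$, and $\theta\ge L/(C\ln L)$ on $[\tau/2,\tau]$. Integrating (8) over this interval,
$$
A_L\ge\frac\tau2\cdot\frac L{C\sigma_*\ln L}\ge\frac{L^{q+1}}{C(\ln L)^{q+2}}.\qquad∎
$$

### D.5 Proof of Theorem 3.4

**SGD.** For $T\le e^{L^2}$ we have $R=O(\ln L)$ and $\tau\le T$. Theorem 3.2 then gives $\ln(1/\Gamma)\le\frac12\ln(1+T)+C\ln^2L$ for every admissible schedule. For constant steps and $T\ge2\log_2L$, it also gives $\ln(1/\Gamma)\ge\frac12\ln T-C\ln^2L$. Comparing both bounds with $L\ln(1/\gamma)$ proves part 1.

**Normalized updates.** Recursion (2) gives $A_l(t)\ge A_l(t-1)+hA_{l-1}(t-1)$. By Pascal's rule, for $T\ge L$,
$$
A_L(T)\ge\binom TLh^L\ge(hT/L)^L .
$$
So $\Gamma(T)\le\gamma^L$ once $T\ge L/(h\gamma^2)$.

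Conversely, let $\phi_l=\gamma^{-l}$. Summing geometric series gives $Q(\sqrt\phi)\le K\phi$, with $K$ depending only on $\gamma$. The map $A\mapsto Q(\sqrt A)$ is monotone and homogeneous of degree one, so $A(t)\le(1+hK)^t\phi$ by induction. Thus $\Gamma(T)^2\ge n^{-1}\gamma^Le^{-hKT}$, and $\Gamma(T)\le\gamma^L$ requires $hKT\ge L\ln(1/\gamma)-\ln n$. ∎

## E Blocks with SwiGLU: Details and Proofs

### E.1 The Limiting Dynamics

Number the sublayers $k=0,\dots,L-1$, with attention at even $k$. In unit normalization, sublayer $k$ computes
$$
\tilde{\mathbf y}_k=\mathbf x_k+\mathbf V_k\mathbf f_k(\mathbf x_k),\qquad\mathbf x_{k+1}=\tilde{\mathbf y}_k/\|\tilde{\mathbf y}_k\|,
$$
where $\mathbf V_k$ is the transposed output matrix. For even $k$, $\mathbf f_k(\mathbf x)=\mathbf x$. For odd $k$,
$$
\mathbf f_k(\mathbf x)=d^{-1/2}\,\mathrm{SiLU}(\sqrt d\,\mathbf W_1^\top\mathbf x)\odot(\sqrt d\,\mathbf W_3^\top\mathbf x).
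$$
Put $\mathbf z_k=\mathbf x_k\prod_{j<k}\|\tilde{\mathbf y}_j\|$.

Following Wang et al., let $m(\rho)=\mathbb E[\mathrm{SiLU}(g)\mathrm{SiLU}(g')]$, where $g,g'$ are centered Gaussians with variance $1/3$ and correlation $\rho$. For odd $k$ and unit vectors with inner product $\rho$, we have $\mathbb E\langle\mathbf f_k(\mathbf x),\mathbf f_k(\mathbf x')\rangle=\rho\,m(\rho)$. The Hermite expansion and $|\mathrm{SiLU}(g)|\le|g|$ give $0\le m(\rho)\le m(1)\le1/3$ on $[0,1]$.

Let $\mathbf e_0,\dots,\mathbf e_{T+1}$ be the Gram–Schmidt basis of $\mathbf x_0,\boldsymbol\xi_1,\dots,\boldsymbol\xi_{T+1}$.

**Lemma E.1.** *Up to $o(1)$, the states are given by $\mathbf z_0(t)=\mathbf e_0$ and*
$$
\mathbf z_{k+1}(t)=\mathbf z_k(t)+\sum_{r=1}^t\mu_{k,r,t}\,\sqrt{h_r}\,\frac{\langle\mathbf z_k(r-1),\mathbf z_k(t)\rangle}{\|\mathbf z_L(r-1)\|}\,\mathbf e_r.\tag{10}
$$
*Here $\mu_{k,r,t}=1$ for even $k$, and $\mu_{k,r,t}=m(\langle\mathbf x_k(r-1),\mathbf x_k(t)\rangle)$ for odd $k$. The ratio in Theorem 3.5 converges to $1/\|\mathbf z_{L/2}(T)\|$.*

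*Proof.* Call an error small if, with probability tending to one, it is at most $d^{-1/2}$ times a fixed power of $\ln d$. The vectors $\mathbf e_r-\boldsymbol\xi_r$ and the term (4) are small.

The solution of (10) consists of finitely many vectors, all independent of the matrices $\mathbf W_1,\mathbf W_3$. At their normalizations, with probability tending to one, all preactivations are $O(\sqrt{\ln d})$. The feature inner products equal $\rho\,m(\rho)$ up to small errors, by Chebyshev's inequality. Since $\|\mathbf W_1\|$ and $\|\mathbf W_3\|$ are bounded, the preactivations remain polylogarithmic within a small distance of these points, and so does the Jacobian norm of $\mathbf f_k$. Hence small errors stay small through any fixed number of forward and backward passes.

We claim that, up to small errors in spectral norm,
$$
\mathbf V_k(t)=\sum_{r=1}^t\sqrt{h_r}\,\frac{\|\mathbf z_k(r-1)\|}{\|\mathbf z_L(r-1)\|}\,\mathbf e_r\,\mathbf f_k(\mathbf x_k(r-1))^\top .
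$$
This holds at $t=0$. If it holds at time $t$, the forward pass gives (10) at time $t$.

The next top gradient, summed over positions, is $-\mathbf e_{t+1}/\sqrt n$ up to a small error. Both $\mathbf V_k(t)^\top\mathbf e_{t+1}$ and $\langle\mathbf x_k(t),\mathbf e_{t+1}\rangle$ are small for all $k$. So the backward pass through sublayer $k$ only divides this gradient by $\|\tilde{\mathbf y}_k\|$, and the gradient at $\tilde{\mathbf y}_k$ is $-\mathbf e_{t+1}\|\mathbf z_k\|/(\sqrt n\|\mathbf z_L\|)$. This proves the claim at time $t+1$.

At step $T+1$, each new column of $\mathbf U$ has small inner products with $\mathbf e_0,\dots,\mathbf e_T$. The same backward computation therefore applies to every row of the gradient, which gives the last assertion. ∎

### E.2 Proof of Theorem 3.5

We work with (10) in the coordinates $\mathbf e_0,\dots,\mathbf e_T$. Inequalities between vectors or matrices are entrywise, and later factors of a product stand on the left.

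**Monotonicity.** By induction, $\mathbf z_k(t)$ is nonnegative, supported on coordinates $0,\dots,t$, and nondecreasing in $k$. In particular $\mu_{k,r,t}\in[0,1/3]$ for odd $k$.

Let $\mathbf N_k$ have zero row $0$, and row $r$ equal to $\sqrt{h_r}\,\mathbf z_k(r-1)^\top/\|\mathbf z_L(r-1)\|$ for $1\le r\le T$. These matrices are strictly lower triangular, and $0\le\mathbf N_k\le\mathbf N_{k+1}$. Let $\mathbf E_t$ project onto coordinates $0,\dots,t$. Triangularity gives $\mathbf E_t\mathbf N_k=\mathbf E_t\mathbf N_k\mathbf E_t$.

**Comparison.** Define vectors $\mathbf b_p\ge0$ by
$$
\mathbf Z(\lambda)=\prod_{j<L/4}\Big[\big(\mathbf I+\tfrac\lambda3\mathbf N_{2j+1}\big)\big(\mathbf I+\lambda\mathbf N_{2j}\big)\Big]\mathbf e_0=\sum_{p\ge0}\lambda^p\mathbf b_p .
$$
We claim that
$$
\mathbf z_{L/2}(t)\le\mathbf E_t\mathbf Z(1),\qquad\mathbf E_t\mathbf Z(3/2)\le\mathbf z_L(t).\tag{11}
$$
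The first inequality follows by replacing each odd-layer coefficient in (10) by $1/3$.

For the second, note that $0\le\mathbf N\le\mathbf N'$ implies $(\mathbf I+\frac12\mathbf N')(\mathbf I+\frac32\mathbf N)\le(\mathbf I+\mathbf N')(\mathbf I+\mathbf N)$. Hence
$$
\mathbf Z(3/2)\le\prod_{k<L/2}(\mathbf I+\mathbf N_k)\,\mathbf e_0\le\prod_{k<L/2}(\mathbf I+\mathbf N_{2k})\,\mathbf e_0 .
$$
After applying $\mathbf E_t$, the right side is the result of (10) with the odd-layer coefficients at time $t$ replaced by zero. It is therefore at most $\mathbf z_L(t)$.

**Summation.** Sorting the terms of $\mathbf b_{p+1}$ by their last factor gives $\mathbf b_{p+1}\le L\,\mathbf N_{L/2}\mathbf b_p$. By Cauchy–Schwarz,
$$
(\mathbf b_{p+1})_r\le L\sqrt{h_r}\;\frac{\|\mathbf z_{L/2}(r-1)\|\,\|\mathbf E_{r-1}\mathbf b_p\|}{\|\mathbf z_L(r-1)\|}.
$$
Put $B=2+L\sqrt\tau$. We bound the fraction in two ways.

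- Since $\|\mathbf z_{L/2}\|\le\|\mathbf z_L\|$, it is at most $\|\mathbf b_p\|$. Thus $\|\mathbf b_{p+1}\|\le B\|\mathbf b_p\|$, and $\|\mathbf b_p\|\le B^p$.
- By (11), it is at most $(2/3)^p\|\mathbf Z(1)\|$. Thus $\|\mathbf b_{p+1}\|\le B(2/3)^p\|\mathbf Z(1)\|$.

Use the first bound up to degree $p_0=\lceil\ln(6B)/\ln(3/2)\rceil$, and the second beyond it. Then
$$
\|\mathbf Z(1)\|\le2B^{p_0}+3B(2/3)^{p_0}\|\mathbf Z(1)\|\le2B^{p_0}+\tfrac12\|\mathbf Z(1)\|.
$$
Hence $\|\mathbf z_{L/2}(T)\|\le\|\mathbf Z(1)\|\le4B^{p_0}\le\exp(C\ln^2B)$, and Lemma E.1 completes the proof. ∎
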